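# Well-Posedness and Porosity for Large Clusters of Identical Particles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize the energy of $N$ identical particles in $\mathbb R^3$ that interact through a radial pair potential. The potential ranges over an affine Banach space of analytic potentials of Lennard-Jones type. We prove that, for every potential outside a σ-porous set, the problem is well-posed for all $N$ beyond a threshold that depends on the potential. In particular, the ground state is then unique up to isometry and relabeling. The threshold cannot be omitted: for a nonempty open set of potentials, six particles have exactly two noncongruent ground states.

**Keywords:** ground state; homometric configurations; pair potential; porous set; well-posedness

## 1. Introduction

In this paper, we ask whether symmetry is the only source of nonuniqueness in the basic minimization problem of crystallography. Zaslavski [1,2], following his work with Mizel [3], showed that a typical objective function invariant under an involution has a single orbit of minimizers. In [1] the exceptional functions are shown to form a σ-porous set. The proof adds to the objective a multiple of the truncated distance to one orbit. Such a perturbation is not available in a model of matter, where only the law of interaction can be varied.

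More precisely, we consider the problem

$$\mathcal E_V(x)=\sum_{i<j}V(|x_i-x_j|)\to\min,\qquad x=(x_1,\dots,x_N)\in(\mathbb R^3)^N. \tag{1}$$

Its solutions are called *ground states*; see [4] for a survey. The energy is the same on *congruent* configurations, that is, those that differ by an isometry and a relabeling.

Little is known about uniqueness. Kiessling and Wales [5] note that they know of no proof for Lennard-Jones clusters with general $N$. Recent preprints treat $N=6,7$ [6,7]. For the planar sticky disc potential, uniqueness holds only along an explicit sequence of values of $N$ [8].

The generic approach meets an obstruction, pointed out by Cohn and Kumar [9]. Noncongruent configurations may be *homometric*, that is, have the same distances with the same multiplicities. No pair potential separates them. A generic configuration is determined by its distances [10,11], but this does not help: the ground state of a generic smooth potential need not be a generic configuration, since repeated distances can survive every small perturbation.

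We prove that, for analytic potentials of Lennard-Jones type outside a σ-porous set, problem (1) is nevertheless well-posed for all sufficiently large $N$. We also show that generic uniqueness is false for $N=6$. The main step is an analysis of the families of configurations in which repeated distances survive. It uses Leech's theorem [12] on spherical configurations that are in equilibrium under all force laws.

Our threshold for $N$ is not effective, and the result does not decide uniqueness for any single prescribed potential.

## 2. The Main Results

A subset of a complete metric space is *porous* if there are $\alpha,r_0>0$ such that every ball of radius $r\le r_0$ contains a ball of radius $\alpha r$ disjoint from it. A countable union of porous sets is *σ-porous*. A *Lipschitz hypersurface* in a Banach space is the graph of a Lipschitz function over a closed hyperplane. It is porous and, in a separable space, null for every nondegenerate Gaussian measure.

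Fix $\theta>3$ and a real-analytic function $V_0$ on $(0,\infty)$ such that

$$\lim_{r\to0}r^3V_0(r)=+\infty,\qquad \lim_{r\to\infty}r^\theta V_0(r)\in(-\infty,0). \tag{2}$$

Let $\mathcal G$ be a separable Banach space of real-analytic functions on $(0,\infty)$ such that:

- (A1) $\sup|g|\le\|g\|$ and $\lim_{r\to\infty}r^\theta g(r)=0$ for every $g\in\mathcal G$;
- (A2) $e^{-jr^2}\in\mathcal G$ for $j=1,2,\dots$.

Put $\mathcal M=V_0+\mathcal G$, with the metric given by the norm. For example, one may take $V_0=r^{-12}-2r^{-6}$ and $\mathcal G=\{\sum c_je^{-jr^2}:\sum|c_j|<\infty\}$. We set $V(0)=\infty$ and denote the infimum in (1) by $I_N(V)$.

We call problem (1) *well-posed* if there is a ground state $x_V$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that, if $\tilde V\in\mathcal M$, $\|\tilde V-V\|\le\delta$ and $\mathcal E_{\tilde V}(z)\le I_N(\tilde V)+\delta$, then $|\mathcal E_{\tilde V}(z)-I_N(V)|\le\epsilon$ and $z$ is within $\epsilon$ of a configuration congruent to $x_V$. This is the notion of [1], with congruence in place of the involution.

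**Theorem 1.** *There is a set $\mathcal B\subset\mathcal M$ whose complement is covered by countably many Lipschitz hypersurfaces, and hence is σ-porous, with the following property. For every $V\in\mathcal B$ there is $N_0(V)$ such that problem (1) is well-posed for all $N\ge N_0(V)$.*

**Theorem 2.** *There is a nonempty open set of potentials $V\in\mathcal M$ for which problem (1) with $N=6$ has exactly two ground states up to congruence. They are homometric.*

## 3. Auxiliary Results

In Lemmas 1 and 2, $V$ is any continuous function satisfying (2), and $R$ is such that $V<0$ on $[R,\infty)$. The first lemma is standard; compare [4].

**Lemma 1.** *Every minimizing sequence has a subsequence that converges, after translations, to a ground state. The distances in ground states have a positive lower bound independent of $N$. Moreover, $I_N/N\to I_*:=\inf_N I_N/N>-\infty$.*

**Proof.** We use induction on $N$. Placing two smaller ground states far apart gives $I_N<I_k+I_{N-k}$. Hence a minimizing sequence cannot split into two groups that recede from each other, and its diameters are bounded. By (2), its distances are bounded away from zero. This proves the first assertion.

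Suppose that the least distance in a ground state is $\rho\le1$ and is attained at particle $i$. Since $V\ge-C(1+r)^{-\theta}$, a packing estimate gives

$$0\ge I_N-I_{N-1}\ge\sum_{j\ne i}V(|x_i-x_j|)\ge V(\rho)-C'\rho^{-3}.$$

By (2), $\rho$ is bounded below. Hence $I_N\ge-C''N$, and subadditivity gives the last assertion. □

A configuration, translated so that $\sum x_i=0$, is called *thin* if at least one of the following holds:

- (T1) it lies in 13 parallel planes;
- (T2) there is a linear surjection $B:\mathbb R^3\to\mathbb R^r$, $r\in\{2,3\}$, such that all $|Bx_i|\in\{0,1\}$ and $\sum(Bx_i)(Bx_i)^T$ is scalar;
- (T3) it lies on four spheres centered at the origin, radius zero being allowed;
- (T4) it lies in the union of a plane and its normal line through the origin, or on the rotation axes of a regular polyhedron centered at the origin.

**Lemma 2.** *For all sufficiently large $N$, no ground state is thin.*

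**Proof.** Assume that thin ground states exist for a sequence $N\to\infty$. Call a particle *$(w,L)$-flat* if all particles within distance $2L$ of it lie in a slab of width $w$. We claim that, along a subsequence, there is $w$ such that for every $L$ and all large $N$ at least $N/9$ particles are $(w,L)$-flat.

In cases (T1) and (T3), pass to a subsequence along which each gap between consecutive planes or spheres is bounded or tends to infinity. This settles (T1). By Lemma 1, a fixed ball contains boundedly many particles. Far from the origin, the part of a spherical layer of thickness $w_0$ within distance $2L$ of one of its points lies in a slab of width $2w_0+2$. This settles (T3). In case (T4), a distant ball of radius $2L$ meets only one of the lines, or only the plane.

In case (T2), put $\sigma=\|B\|$ and choose a unit vector $e$ with $|B^Te|=\sigma$. If $\sigma$ is bounded below, the whole configuration lies in a slab of bounded width. So let $\sigma\to0$. Particles within distance $2L$ of each other then have equal $|Bx_i|$, and those with $Bx_i=0$ are flat. Among the others the mean of $\langle Bx_i,e\rangle^2$ is at least $1/3$, so at least one ninth of them satisfy $|B^TBx_i|\ge\sigma/2$. For such $i$ and $z=x_j-x_i$ with $|z|\le2L$,

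$$2|\langle B^TBx_i,z\rangle|=|Bz|^2\le4\sigma^2L^2.$$

Thus $x_j$ is within $4\sigma L^2\to0$ of a fixed plane through $x_i$. The claim follows.

By Lemma 1 and averaging over shifts, there is a grid of cubes of side $L$ such that the sum of $|V|$ over pairs in different cubes is at most $\epsilon(L)N$, where $\epsilon(L)\to0$ as $L\to\infty$. The content $Y$ of any cube has $\mathcal E_V(Y)\ge I_*|Y|$. If $Y$ contains a flat particle, join to $Y$ its translate by $R+w$ in the direction normal to the slab. All new interactions are negative, so

$$2I_*|Y|\le2\mathcal E_V(Y)+|Y|\,V(R+w).$$

Summing over cubes gives $I_N/N\ge I_*-\epsilon(L)+|V(R+w)|/18$. For large $L$ this contradicts $I_N/N\to I_*$. □

The next lemma adapts a desingularization argument of Wilkie [14].

**Lemma 3.** *Let $\Omega\subset\mathbb R^s$ be open and $\rho>s$. Let $\Phi(t,g)$, a map from $\Omega\times\mathcal G$ to $\mathbb R^\rho$, be analytic in $t$ and affine and surjective in $g$. Suppose that all $\partial_t^\alpha\Phi$ are of class $C^1$. Then the set of $g$ for which $\Phi(\cdot,g)$ has a zero is covered by countably many Lipschitz hypersurfaces.*

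**Proof.** Let $\mathcal R$ be the countable ring generated over $\mathbb Q$ by $t_1,\dots,t_s$ and the components of all $\partial^\alpha_t\Phi$. Fix $g$ in the set in question. Choose a zero $t$ of $\Phi(\cdot,g)$ that maximizes the rank $j$ of

$$\{d_tf:\ f\in\mathcal R,\ f(t,g)=0\}.$$

Let $f_1,\dots,f_j$ realize this rank, and let $Y$ be their common zero manifold near $t$.

By Cramer's rule, $Y$ has a local tangent frame with coefficients in $\mathcal R$. By the definition of $j$, these vector fields preserve the ideal of elements of $\mathcal R$ vanishing at $(t,g)$. Hence $\Phi|_Y$ vanishes to infinite order at $t$, and so vanishes near $t$. If $j<s$, we could move along $Y$ until a free coordinate is rational, which would increase the rank. Thus $j=s$.

By the implicit function theorem and separability, the nondegenerate solutions of all systems of $s$ equations from $\mathcal R$ lie on countably many $C^1$ graphs $t=t(g)$. On each graph, the derivative of $g\mapsto\Phi(t(g),g)$ has rank at least $\rho-s>0$. The zeros of this map therefore lie locally in a $C^1$ hypersurface. □

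## 4. Auxiliary Results on Repeated Distances

Let $H=\{h\in\mathbb R^N:\sum h_i=0\}$. For a Euclidean space $E$, the centered configurations in $E$ form the space $H\otimes E$, with inner product $(u,v)=\sum_i\langle u_i,v_i\rangle$. For a pair $e=\{i,j\}$, $i<j$, and $a\in E$, put

$$u_e=u_i-u_j,\qquad (u*v)_e=\langle u_e,v_e\rangle,\qquad q(u)=u*u,\qquad u^a=(\langle u_i,a\rangle)_i .$$

Let $W_u\subset H$ be the space of all components $u^a$.

The product $*$ identifies $\operatorname{Sym}^2H$ with the space of functions on pairs. For subspaces of $H$, we write $W*W'$ for the span of the products. We use the following facts of linear algebra without comment.

- $W*H$ is the kernel of $\operatorname{Sym}^2H\to\operatorname{Sym}^2(H/W)$. In particular, $u*u\in W*H$ if and only if $W_u\subset W$.
- If $W\cap W'=0$, then $(W*H)\cap(W'*H)=W*W'$.
- If $\dim W_x=\dim E$, then $x*v=0$ if and only if $v=Kx$ with $K$ skew, and $x*v\in W_x*W_x$ if and only if $W_v\subset W_x$.

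For a function $f$ on pairs, put $(\Lambda_fv)_i=\sum_{j\ne i}f_{ij}(v_i-v_j)$. Then $(\Lambda_fu,v)=\sum_ef_e(u*v)_e$. For centered $u,u',v$ we have $\Lambda_1v=Nv$ and

$$(\Lambda_{u*u'}v)_i=\big(N\langle u_i,u_i'\rangle+(u,u')\big)v_i+\Big(\sum_jv_ju_j^T\Big)u_i'+\Big(\sum_jv_ju_j'^T\Big)u_i-b, \tag{3}$$

where $b$ does not depend on $i$.

A *coloring* is a partition of the pairs into $m$ numbered classes. Let $S\cong\mathbb R^m$ be the space of functions constant on classes. Let $P$ be averaging over classes, that is, the orthogonal projection onto $S$.

An analytic manifold $Z\subset H\otimes E$ is called *balanced* if every $x\in Z$ satisfies $\dim W_x=\dim E$, $q(x)\in S$, and

$$T_xZ=U_x:=\{u:x*u\in S\},\qquad P(W_x*H)\subset W_x*H.$$

The condition on $T_xZ$ implies that $Z$ is open in $\{x:q(x)\in S\}$. For each $v$ we can write $P(x*v)=x*\Pi v$, where $\Pi v\in U_x$ is determined up to a term $Kx$.

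**Proposition 1.** *Let $\Sigma\subset\mathbb R^m$ be an analytic manifold of vectors with distinct positive coordinates. Consider two colorings with the same class sizes, and let $Z,Z'\subset H\otimes\mathbb R^3$ be the corresponding preimages of $\Sigma$ under $q$. Suppose that both map onto $\Sigma$, are balanced, and contain no thin configuration. Then some $x\in Z$ and $x'\in Z'$ over the same point of $\Sigma$ are congruent.*

The rest of this section proves Proposition 1.

**Lemma 4.** *Let $Z$ be balanced, $x\in Z$, $W=W_x$ and $u\in U_x$. Then*

$$P(u*v)-u*\Pi v\in W*H\quad\text{for all }v. \tag{4}$$

*Moreover, $P(W*W)\subset W*W$. For symmetric $A$, define the symmetric matrix $A^\natural$ by $P(x*Ax)=x*A^\natural x$. Then*

$$P(x*Au)-x*A^\natural u\in W*W. \tag{5}$$

**Proof.** Choose $\Pi$ analytic in $x$ and differentiate $P(x*v)=x*\Pi v$ in the direction $u$. This gives (4). If $v=Ax$ and $u=\Pi v$, then $u*v\in W*H$. By (4), $u*u\in W*H$, so $W_u\subset W$. This is the second assertion. Differentiating the definition of $A^\natural$ gives (5). □

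Put

$$J_x=\{A=A^T:x*Ax\in S\},\qquad D_x=\{a:u^a\in W_x\text{ for all }u\in U_x\}.$$

**Lemma 5.** *If $Z\subset H\otimes\mathbb R^3$ is balanced and $D_x\ne0$ for all $x\in Z$, then $Z$ contains a thin configuration.*

**Proof.** Shrink $Z$ so that it is connected and $\dim D_x$ is constant. Put $W=W_x$ and $W^0=\{x^a:a\in D_x\}$. Let $a\in D_x$, $h\in H$, $v=h\otimes a$ and $u=\Pi v$. Then $u*v=u^a*h\in W*H$, so (4) gives $W_u\subset W$. Thus

$$P(W^0*H)\subset W*W. \tag{6}$$

Take $A=ab^T+ba^T$ with $b$ arbitrary, and any $u\in U_x$. By (6), $P$ maps $x*Au=x^a*u^b+x^b*u^a$ into $W*W$. By (5), the components of $A^\natural u$ lie in $W$, so the range of $A^\natural$ lies in $D_x$. Hence $P(W^0*W)\subset W^0*W^0$.

The spaces $S\cap(W^0*W^0)=P(W^0*W^0)$ are nonzero and form a vector bundle over $Z$. The derivative of a section lies in $S\cap(W^0*W)$, which is the same space. Hence this space does not depend on $x$, and $W^*=\bigcap_xW_x\neq0$. Differentiating $w=x^{a(x)}$ for $w\in W^*$ shows that $W^*\subset W^0$. Now (6), applied at all $x$, gives $P(W^**H)\subset W^**W^*$.

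Let the coordinates of $y\in H\otimes\mathbb R^r$ form an orthonormal basis of $W^*$. Then $y$ is a linear image of $x$. Let $f=y*Ay$, with $A$ symmetric, be the orthogonal projection of the constant function $1$ onto $P(W^**H)$. Then $1-f\in S$ is orthogonal to $W^**H$, so $\Lambda_fy=Ny$. In particular, $A\ne0$. By (3),

$$(s_i+2A)y_i=b,\qquad s_i=N\langle y_i,Ay_i\rangle+\operatorname{tr}A-N. \tag{7}$$

Suppose first that $A=\alpha p$, where $p$ is an orthogonal projection of rank at least two. The vectors $py_i$ are not collinear, so (7) forces $pb=0$. Then $py_i=0$ or $s_i=-2\alpha$ for each $i$, and (T2) holds.

Otherwise, at most one eigenspace of $A$ has dimension at least two or eigenvalue zero, and it is a proper subspace. If $s_i+2A$ is invertible, then $s_i$ determines $y_i$ and is a root of a fixed monic polynomial of degree at most seven. If not, $y_i$ lies in a fixed translate of an eigenspace. An eigenline with nonzero eigenvalue contributes at most two points, and the exceptional eigenspace contributes a subset of one hyperplane. Hence (T1) holds. □

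The condition $D_x=0$ is open. By Lemma 5, we may shrink $\Sigma$ and **assume that $D_x=0$ throughout $Z$ and $Z'$**. We now study $Z$.

Let $\bar U_x$ be the image of $U_x$ in $(H/W_x)\otimes\mathbb R^3$. No nonzero matrix annihilates $\bar U_x$, because $D_x=0$. By (5), every $A\in J_x$ preserves $\bar U_x$. Hence $A^2$ preserves it, and (5) gives $((A^2)^\natural-A^2)\bar U_x=0$. So $A^2\in J_x$. Thus $J_x$ is a Jordan algebra: it contains $AB+BA$, $ABA$ and the spectral projections of $A$ whenever $A,B\in J_x$.

A *splitting* at $x$ is a family of nonzero projections $p_\tau\in J_x$ with sum $I$. Choose $x^0\in Z$ and a splitting at $x^0$ with the largest possible number of terms. Subject to this, maximize the total number of nonzero entries of the functions $q(p_\tau x^0)$. We call such a choice *optimal*.

Let $E_\tau$ be the range of $p_\tau$. Let $X_\tau$ be a small neighborhood of $p_\tau x^0$ in $\{y\in H\otimes E_\tau:q(y)\in S\}$. Then $X=\sum_\tau X_\tau\subset Z$. By optimality, $p_\tau J_xp_\tau=\mathbb Rp_\tau$ for $x\in X$, and all elements of $X_\tau$ vanish on the same pairs. If the dimensions of the $E_\tau$ are $2$ and $1$, then $J_x$ is spanned by the two projections. Indeed, the square of a nonzero off-diagonal element would have a $2\times2$ block of rank one.

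**Lemma 6.** *Each $X_\tau$ is balanced. For $y\in X_\tau$, its tangent space is not contained in $W_y\otimes E_\tau$, and there is a positive definite matrix $\gamma(y)$ such that*

$$P(y_ey_e^T)=\gamma(y)\,q(y). \tag{8}$$

**Proof.** For $x\in Z$ near $x^0$, the matrix $(\sum_\tau\tau p_\tau)^\natural$ is close to $\sum_\tau\tau p_\tau$. Its spectral projections form a splitting that depends analytically on $x$. Rotating this splitting to $\{p_\tau\}$ defines an analytic retraction onto $X$. Hence $X$ and the $X_\tau$ are analytic manifolds, and every $u\in U_x$, $x\in X$, becomes tangent to $X$ after adding some $Kx$.

Write $p=p_\tau$ and $x=y+z$ with $y=px$. Let $u=pu$ satisfy $y*u\in S$, and choose $K$ as above. To show that $u$ is tangent to $X_\tau$, it suffices to show this for $w=pKx$, which satisfies $y*w\in S$. If $\dim E_\tau\ge2$, the description of $J_x$ shows that $w$ is an infinitesimal rotation of $y$. If $\dim E_\tau=1$, the Jordan property gives $w*w\in S$, so $y+tw\in X_\tau$ for small $t$. Thus $T_yX_\tau=\{u:y*u\in S\}$. This space is not contained in $W_y\otimes E_\tau$, because $D_x=0$.

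Next let $v\in H\otimes E_\tau$, and choose $u=\Pi v$ tangent to $X$. Then $u'=(I-p)u\in U_x$ and $u'*v=0$. By (4), $u'*u'=u'*u\in W_x*H$, so $W_{u'}\subset W_x$. Therefore

$$P(y*v)\in W_y*H+W_z*W_z.$$

The left side does not depend on $z$. If it were not in $W_y*H$, some fixed $w\notin W_y$ would lie in $W_y+W_z$ for all admissible $z$. Differentiating in $z$ would give a nonzero element of $D_x$. Hence $X_\tau$ is balanced.

Finally, (8) follows from Lemma 4 and $pJ_xp=\mathbb Rp$. Summing (8) over pairs shows that $\gamma(y)$ is a positive multiple of $\sum y_iy_i^T$. □

**Lemma 7.** *Let $d=\dim E_\tau$ and $y=p_\tau x^0$. There is a subspace $L_\tau\ni y$ of $H\otimes E_\tau$, of dimension at least two over a field $\mathbb F$, such that:*

- *(a) $q(L_\tau)\subset S$, and $q(L_\tau)$ contains a neighborhood of $q(y)$ in $q(X_\tau)$;*
- *(b) $\Lambda_fL_\tau\subset L_\tau$ for all $f\in S$;*
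- *(c) for $u,v\in L_\tau$, the operator $\sum_jv_ju_j^T$ is multiplication by $d^{-1}(v,u)_{\mathbb F}$.*

*Here $\mathbb F=\mathbb R$, or else $d=2$, $E_\tau$ is identified with $\mathbb F=\mathbb C$, and $(v,u)_{\mathbb C}=\sum v_j\bar u_j$. If $d=1$, then $X_\tau$ is open in $L_\tau$.*

**Proof.** We apply Lemma 4 to $X_\tau$.

*Step 1: partners of $y$ when $d\ge2$.* Take $u\in T_yX_\tau$ with $W_u\not\subset W_y$. If $u^a\in W_y$ for some $a\ne0$, then (5) with $A=aa^T$, together with (8), gives $y*u\in W_y*W_y$. This is false, so the components of $y$ and $u$ are independent. Hence $W_{y'}\cap W_y=0$ for all $y'$ in a nonempty open subset of $X_\tau$ close to $y$.

For such $y'$, $P$ preserves $W_y*W_{y'}$, and $P(y*y')\neq0$. Suppose that $y*My'\in S$ for a matrix $M$, and put $u=My'$. By (4), $P(u*u)-u*u$ lies in $W_y*H$. It also lies in $W_{y'}*W_{y'}$, so it is zero. By (8), $M^TM$ is scalar.

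After an orthogonal transformation of $y'$, we may therefore assume that $y*y'\in S$. We then call $y'$ a *partner*. The matrices $M$ above form a linear space of conformal matrices containing $I$. This space is $\mathbb RI$, or else $d=2$ and it is $\mathbb C$. We call the partner *real* or *complex* accordingly.

For a partner $y'$, the point $y_t=y+ty'$ lies in $X_\tau$ for small $t$. Write $P(y*v)=y*v_0$ and $P(y'*v)=y'*v_1$. Since $P(y_t*v)\in W_{y_t}*H$, we have $y'*(v_1-v_0)\in W_{y_t}*H$ for small $t\ne0$. Reducing modulo $W_{y_t}$ shows that $v_1-v_0=Ay+By'$, where $B-tA$ is skew for all such $t$. So $A$ and $B$ are skew, and $\pi v=v_0+Ay$ satisfies

$$P(y*v)=y*\pi v,\qquad P(y'*v)=y'*\pi v. \tag{9}$$

*Step 2: $d=1$, or there is a complex partner.* In the complex case, replace $y'$ by $iy+\epsilon y'$. This is again a partner, and $y'_e/y_e$ is nonreal and constant on each class where $y\ne0$. If $d=1$, put $\pi=\Pi$. In both cases, whenever $y_e\ne0$,

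$$(\pi v)_e/y_e\ \text{ is the mean of }v_{e'}/y_{e'}\text{ over the class of }e.$$

The pairs with $y_e\neq0$ connect all particles, so $\pi$ is an $\mathbb F$-linear projection. Let $L_\tau$ be its range.

The space $L_\tau$ is the tangent space $T_yX_\tau$. In particular, its elements vanish on the pairs where $y$ does. Hence $q(L_\tau)\subset S$, and $X_\tau$ coincides with $L_\tau$ near $y$. Moreover, $P(u*v)=u*\pi v$ for all $u\in L_\tau$. So $\Lambda_fu\perp\ker\pi$ for $f\in S$. Taking $f=1$ and comparing dimensions gives $L_\tau=(\ker\pi)^\perp$. This proves (a) and (b).

For $d=1$, (c) is trivial. In the complex case $P(\bar u_ev_e)=\bar u_e(\pi v)_e$, and (8) gives $\pi\bar u\in\mathbb Cu$ for $u\in L_\tau$ near $y$. The map $u\mapsto\pi\bar u$ is antilinear and $\dim_{\mathbb C}L_\tau\ge2$, so this map is zero. Summing over pairs gives $\sum u_jv_j=0$ on $L_\tau$, which implies (c).

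*Step 3: $d\ge2$ and all partners are real.* Put $F_u=\{\Lambda_fu:f\in S\}$. Its orthogonal complement is $\{v:P(u*v)=0\}$, so $\dim F_u=\dim q(X_\tau)$ for $u\in X_\tau$.

If $P(y*v)=0$, then $\pi v=Ky$ in (9), and $y'*Ky\in S$. Since $y'$ is real, $K=0$, and so $P(y'*v)=0$. Thus $y'\in F_{y'}\subset F_y$ for every partner.

Put $L_\tau=F_y$. The image of the set of partners under $q$ contains an open subset of $q(X_\tau)$. By dimension, the partners are Zariski dense in $L_\tau$. This gives $q(L_\tau)\subset S$ and (b). Every $Ky$ is orthogonal to $F_y$, so $q|_{L_\tau}$ is an immersion at $y$, and (a) follows.

Comparing the components of (8) for $y_t$ in $W_y*W_y$ and in $W_{y'}*W_{y'}$ gives $\gamma(y')=\gamma(y)=:\gamma$. Hence (8) holds on all of $L_\tau$ with this $\gamma$. For $u\in L_\tau$ near $y$ we have $F_u=L_\tau$. Writing $v=\Lambda_fu$, we obtain

$$\sum_jv_ju_j^T=\sum_ef_eu_eu_e^T=(u,v)\gamma. \tag{10}$$

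By bilinearity, the outer terms agree for all $u,v\in L_\tau$. In particular, the values of every nonzero element of $L_\tau$ span $E_\tau$. It remains to prove that $\gamma$ is scalar.

*Step 4.* Assume that $\gamma$ is not scalar. Let $u$ maximize $\sum_eq(u)_e^2$ on the unit sphere of $L_\tau$. Then $\Lambda_{q(u)}u=\mu u$, and (3) gives

$$(N|u_i|^2+1-\mu+2\gamma)u_i=b. \tag{11}$$

So on each level set $O$ of $i\mapsto|u_i|$, the values of $u$ lie in a proper affine subspace.

The orthogonal complement of $u$ in $L_\tau$ has a basis of eigenvectors $v$ of $\Lambda_{q(u)}$. By (3) and (10), each satisfies $(N|u_i|^2-\lambda)v_i=b'$. As $v$ is not collinear, $b'=0$, and $v$ is supported on one level set.

Fix such a $v$, supported on $O$, and put $w_i=|v_i|^2u_i$. By (3) for $\Lambda_{q(v)}u$, subtracting the mean $\bar w$ from $w$ gives an element of $L_\tau$. Thus

$$w-\bar w=\kappa u+\sum_{O'}w_{O'},\qquad\kappa=\sum_i|v_i|^2|u_i|^2,$$

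where $w_{O'}\in L_\tau$ is supported on the level set $O'$. If $\kappa=0$, then $u=0$ on $O$, and (3) gives $\gamma v=\Lambda_{u*v}u\in L_\tau$. Then (10) makes $\gamma^2$ proportional to $\gamma$, a contradiction. So $\kappa>0$.

For $O'\ne O$, the values of $w_{O'}$ on $O'$ lie in a proper affine subspace and have sum zero. They do not span $E_\tau$, so $w_{O'}=0$. Hence $u$ takes a single value $a$ outside $O$. It follows that its values on $O$ span a hyperplane, parallel to an eigenspace of $\gamma$. By (11), $a$ is orthogonal to this eigenspace, so $|u_i-a|$ is constant on $O$.

By (8), every class on which $u\ne0$ contains a pair that leaves $O$. Therefore all nonzero distances of $u$ are equal, and its values are the vertices of a regular simplex. The matrices $u_eu_e^T$ of the edges of a simplex are linearly independent. So (8) forces all these classes to be distributed among the edges in the same proportions.

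Consequently, the mean of $q(v)$ over the pairs joining two fibers of $u$ is the same for any two fibers. By (10), $v$ has mean zero on each fiber, so this mean is the sum of the means of $|v_i|^2$ on the two fibers. There are at least three fibers, so $|v_i|^2$ has the same mean on all of them. But $v=0$ outside $O$. Hence $v=0$, a contradiction. □

Put $L=\bigoplus L_\tau$. Two particles are said to be in the same *shell* if $|u_i|=|u_j|$ for all $u\in L$.

**Lemma 8.** *By adding to $L$ the constant configurations in some of the one-dimensional $E_\tau$, one obtains a space $\tilde L$ with the following properties. For $u\in\tilde L$, $|u_i|$ is constant on shells. Moreover, $\tilde L=\bigoplus_OU_O$, where $U_O$ consists of the elements supported on the shell $O$.*

**Proof.** We first show that $(\sum_jv_ju_j^T)u\in L_\tau$ for $u\in L_\sigma$ and $v\in L_\tau$. For $\sigma=\tau$ this is Lemma 7(c). Let $\sigma\ne\tau$. It suffices to take $u\in X_\sigma$ and $v\in X_\tau$. Then $P$ preserves $W_u*W_v$, and its values there are given by off-diagonal elements of $J_x$. If one of the two dimensions is $2$, these elements vanish, and so $\sum v_ju_j^T=0$. If both are $1$ and the scalar functions $u,v$ are not orthogonal, then $P(u*v)$ is a nonzero multiple of $u*v$. So $u*v\in S$, and $u$, as a scalar function, belongs to $L_\tau$.

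Let $\mathcal S\subset H$ be spanned by the functions $|u_i|^2$, $u\in L$, with their means subtracted. By (3) and Lemma 7(b), $L_\tau$ is invariant under the symmetric operators

$$M_sv=sv-\operatorname{mean}(sv),\qquad s\in\mathcal S,$$

where products are pointwise.

If $\dim E_\tau\ge2$, choose $s\in\mathcal S$ that separates the shells. An eigenvector of $M_s$ in $L_\tau$ satisfies $(s_i-\lambda)v_i=b$ and is not collinear. So it is supported on one shell, and $L_\tau$ decomposes as required.

Let $\dim E_\tau=1$, and let $\xi=p_\tau x^0$ and $\xi'$ be independent elements of $L_\tau$. We claim that $\dim\mathcal S\ge2$. Otherwise $\xi^2,\xi\xi',\xi'^2$ are affine functions $\ell_1,\ell_2,\ell_3$ of a single function $s$. Since (T1) fails, $\ell_1$ is nonconstant and $s$ takes at least three values. Then $\ell_2^2=\ell_1\ell_3$ identically, which makes $\xi'$ proportional to $\xi$. This proves the claim.

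If $\operatorname{mean}(sv)=0$ for all $s\in\mathcal S$ and $v\in L_\tau$, then $L_\tau$ is invariant under multiplication by $\mathcal S$, and it decomposes as required. Otherwise, use

$$[M_s,M_{s'}]v=\operatorname{mean}(sv)s'-\operatorname{mean}(s'v)s\in L_\tau.$$

This gives a nonzero $h\in\mathcal S\cap L_\tau$, and taking $s=v=h$ gives $\mathcal S\subset L_\tau$. So $L_\tau+\mathbb R$ is invariant under multiplication by $\mathcal S$, and it contains all functions constant on shells. Choose such a function $h\in L_\tau$ without zeros. For every $v\in L_\tau$, the product $hv$ is constant on shells by polarization, and hence so is $v$. Thus $L_\tau+\mathbb R$ is exactly the space of functions constant on shells. We add the constants in this case. □

Call a shell *active* if $U_O\ne0$. The particles of $x^0$ are distinct and (T3) fails. Hence there are at least four active shells, and at most one particle lies outside them. We norm $U_O$ by $|u|=|u_i|$, $i\in O$. Each evaluation $\varepsilon_i:U_O\to\mathbb R^3$ is then an isometric embedding. For $i\in O$ and $j\in O'$, the squared distance is the quadratic form

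$$|\varepsilon_iu_O-\varepsilon_ju_{O'}|^2$$

on $\tilde L$, where $u_O$ is the component of $u$ in $U_O$. These forms are nonzero for $i\neq j$, and two pairs have the same form exactly when they are in the same class. Also $\Lambda_f\tilde L\subset\tilde L$ for $f\in S$. The second assertion of the next lemma uses only these properties.

We need the following consequence of Leech's classification [12]; see also [13]. *Let $\Omega$ be a finite subset of the unit sphere in $\mathbb R^3$. Suppose that, for all $\omega\in\Omega$ and all $t$, the sum of the points of $\Omega$ having inner product $t$ with $\omega$ is a multiple of $\omega$. Then $\Omega$ lies in a great circle together with its poles, or on the rotation axes of a regular polyhedron.*

**Lemma 9.** *Some $U_O$ has dimension at least two. If $\dim U_O$ is maximal, $i\in O$ and $O'$ is active, then $\{\varepsilon_j:j\in O'\}$ consists of all isometric embeddings $\varepsilon:U_{O'}\to\mathbb R^3$ for which $|\varepsilon_iu_O-\varepsilon u_{O'}|^2$ is the form of an element of $O\times O'$.*

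**Proof.** Let $O,O'$ be any active shells, and let $c$ be a class containing a pair from $O\times O'$. Write $\Lambda_c$ for the operator of the indicator of $c$. For $i\in O$, let $c(i)=\{j\in O':\{i,j\}\in c\}$.

If $O'\ne O$, the class is described by the value of $\varepsilon_i^*\varepsilon_j$. Applying $\Lambda_c$ to $U_O$ shows that $|c(i)|$ is constant on $O$. Applying it to $U_{O'}$ shows that the range of $\sum_{j\in c(i)}\varepsilon_j$ lies in the range of $\varepsilon_i$.

If $O'=O$, the class is described by the symmetric part of $\varepsilon_i^*\varepsilon_j$. It may also contain all pairs that join $O$ to the inactive particle; put $\eta=1$ if it does and $\eta=0$ otherwise. Since $\Lambda_c$ is symmetric, there is a symmetric operator $B$ on $U_O$ with

$$(|c(i)|+\eta)\varepsilon_i-\sum_{j\in c(i)}\varepsilon_j=\varepsilon_iB\qquad(i\in O).$$

If some $c(i)$ were empty, then $B=\eta I$, and the pairs of $c$ inside $O$ would have zero form. So each $c(i)$ is nonempty, and $\sum_{j\in c(i)}\varepsilon_j$ is $\varepsilon_i$ composed with a symmetric operator.

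Suppose that every active $U_O$ has dimension one, and regard the $\varepsilon_i$ as unit vectors. By the above, the sets of vectors of two shells are equal or disjoint, and their union satisfies Leech's condition. Then $x^0$ satisfies (T4), a contradiction.

Now let $\dim U_O$ be maximal, and fix $i$ and $c$. At least one embedding $\varepsilon$ with the form of $c$ occurs among the $\varepsilon_j$. We must show that all of them do. Put $G=\varepsilon_i^*\varepsilon$.

*Case $\dim U_O=3$.* Here $G$ determines $\varepsilon$, which settles $O'\neq O$. If $O'=O$, then $G$ is orthogonal, and in dimension three its symmetric part determines it up to transposition. The sum of the matrices that occur is symmetric, so both $G$ and $G^T$ occur.

*Case $\dim U_O=2$.* Write $\varepsilon=\varepsilon_iG+n\nu$, where $n$ is a unit normal to the range of $\varepsilon_i$ and $\nu$ is a row vector. The relation $\nu^T\nu=I-G^TG$ determines $\nu$ up to sign, and the rows $\nu$ that occur have sum zero. This settles $O'\ne O$.

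Let $O'=O$. The largest singular value of $G$ is one. For a $2\times2$ matrix with given symmetric part, this value increases strictly with the size of the skew part. So $G$ is determined up to transposition, and again both $G$ and $G^T$ occur. If $G\ne G^T$, their rows $\nu$ are both zero or are linearly independent. Otherwise $G$ would be normal with distinct singular values, and hence symmetric. Thus both signs of $\nu$ occur for each of the matrices. □

**Proof of Proposition 1.** We regard squared distances for both colorings as vectors in $\mathbb R^m$.

*Step 1: the splittings correspond.* Let $t=q(x)\in\Sigma$ and $\mathcal J_t=\{x*Ax:A\in J_x\}\subset T_t\Sigma$. Along a curve in $Z$ with velocity $u$, we have $\dot t=2x*u$ and $\ddot t=2u*u+2x*\ddot x$. Hence $\ddot t\in T_t\Sigma$ if and only if $W_u\subset W_x$, that is, if and only if $\dot t\in\mathcal J_t$. So $\mathcal J_t$ is determined by $\Sigma$ alone.

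The derivative of a section $x*A(x)x$ of $\mathcal J$ induces an operator on $T_t\Sigma/\mathcal J_t\cong\bar U_x$, namely multiplication by $A(x)$. This operator is idempotent exactly when $A(x)$ is a projection. So $\Sigma$ determines which elements of $\mathcal J_t$ come from projections.

Consequently, the splittings at $x\in Z$ and at $x'\in Z'$ over the same point correspond, with $q(p_\tau x)=q(p'_\tau x')$. The class sizes agree, so optimal choices correspond. Apply Lemma 7 to both families. For each $u\in L_\tau$ near $p_\tau x^0$, the corresponding splitting is close to $\{p_\tau'\}$. Hence there is $\varphi(u)\in L'_\tau$ with $q(\varphi(u))=q(u)$.

*Step 2: a linear correspondence.* For $v\in L_\tau'$, the squared Hilbert–Schmidt norm of $\sum_jv_j\varphi_j^T$ is linear in the Gram matrix of $\varphi$, and hence in $q(\varphi)$. By Lemma 7(c) and polarization, the products $\varphi_a\bar\varphi_b$ of the coordinates of $\varphi(u)$ in an orthonormal basis of $L'_\tau$ are therefore quadratic forms in $u$.

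These forms make up a Hermitian matrix of rank one. By unique factorization of polynomials,

$$\varphi_a\bar\varphi_b=c\,f_a\bar f_b$$

with homogeneous polynomials $c,f_a$. The vector $f$ is not constant, since $\dim q(X_\tau)\ge2$. So $f$ is real-linear and $c$ is a positive constant.

Thus $\sqrt c\,f$ is a linear map $L_\tau\to L'_\tau$ that preserves $q$. It is injective. The roles of the two families can be exchanged, so it is bijective. Summing over $\tau$ gives a linear bijection $\Phi:L\to L'$ with $q(\Phi u)=q(u)$. Extend $\Phi$ to $\tilde L$ by zero on constants.

*Step 3: the shells correspond.* To each particle $i$ of the second family, assign the word whose letters, indexed by the active shells $O$, are the maps $U_O\ni u\mapsto(\Phi u)_i$. Two words differ in position $O$ exactly when the form of their class is nonzero on $U_O$. Hence any two words differ in at most two positions. For $O\neq O'$, exactly $|O||O'|$ pairs differ in the positions $O,O'$.

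Take words $w_1,w_2$ that differ in positions $1,2$, and words $w_3,w_4$ that differ in positions $3,4$. A word that differs from $w_1$ beyond the first two positions does so in exactly one position. In the first two positions, it then takes one letter from $w_1$ and the other from $w_2$. Applied to $w_3,w_4$, this gives a word $z$ that differs from each $w_k$ in exactly one position, these four positions being distinct. A word that differs from $z$ in two or more positions would differ from some $w_k$ in at least three. So every word differs from $z$ in at most one position.

Subtract the translation given by $z$, that is, put

$$(\Psi u)_i=(\Phi u)_i-\sum_Oz_O(u_O).$$

The spaces $\Psi U_O$ are supported on disjoint sets $\hat O$ with $|\hat O||\hat O'|=|O||O'|$. Hence $|\hat O|=|O|$. The forms of the pairs in $\hat O\times\hat O'$ show that the evaluations $\varepsilon'_i:u\mapsto(\Psi u)_i$, $i\in\hat O$, are isometric on $U_O$. So $\|\Psi u\|=\|u\|$. Since

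$$\sum_eq(u)_e=N\|u\|^2-\Big|\sum_iu_i\Big|^2,$$

$\Psi$ maps centered configurations to centered ones, and $\Psi=\Phi$ on $L$. Therefore $\Psi\tilde L$ contains $L'$ and is invariant under the operators $\Lambda_f$ of the second coloring.

The second assertion of Lemma 9 now applies to both $\tilde L$ and $\Psi\tilde L$. The forms that occur on $O\times O'$ and on $\hat O\times\hat O'$ are the same, because the class sizes agree. Take $O$ with $\dim U_O$ maximal, $i\in O$, $i'\in\hat O$, and an orthogonal map $g$ with $g\varepsilon_i=\varepsilon'_{i'}$. By Lemma 9, $g$ carries $\{\varepsilon_j:j\in O'\}$ onto $\{\varepsilon'_j:j\in\hat O'\}$ for every active $O'$. So $x^0$ is congruent to $\Phi x^0$, which lies in $Z'$ over the same point of $\Sigma$. □

## 5. Proof of Theorem 1

Fix $N$. The function $g\mapsto I_N(V_0+g)$ is concave and Lipschitz. By Zajíček's theorem [15], a continuous concave function on a separable Banach space is Gâteaux differentiable outside countably many Lipschitz hypersurfaces. At a point of differentiability, the derivative equals $g\mapsto\sum_{i<j}g(|x_i-x_j|)$ for every ground state $x$. By (A2), all ground states are then homometric.

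Fix $m$. For a coloring $\kappa$ with $m$ classes, let $A_\kappa$ be the set of $t\in\mathbb R^m$ such that $0<t_1<\dots<t_m$ and $t=q(x)$ for some centered configuration $x$ that is not thin. This configuration $x=x_\kappa(t)$ spans $\mathbb R^3$ and is unique up to an orthogonal map. Put $\rho_\kappa(t)=\dim P(W_x*H)$.

All these data are semialgebraic by the Tarski–Seidenberg theorem, and every semialgebraic set is a finite disjoint union of analytic manifolds [16]. So there is a finite partition of $\mathbb R^m$ into analytic manifolds, called cells, such that:

- each $A_\kappa$ is a union of cells;
- $\rho_\kappa$ is constant on each cell in $A_\kappa$;
- on each cell in $A_\kappa\cap A_{\kappa'}$, the configurations $x_\kappa(t)$ and $x_{\kappa'}(t)$ are congruent everywhere or nowhere.

For a cell $\Sigma\subset A_\kappa$, we have

$$T_t\Sigma\subset S\cap(W_x*H)\subset P(W_x*H).$$

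If $\dim\Sigma=\rho_\kappa$, both inclusions are equalities, and $q^{-1}(\Sigma)$ is balanced.

Suppose that $\dim\Sigma<\rho_\kappa$, and put $v(s)=V(\sqrt s)$. If $x_\kappa(t)$ is a ground state, then the function $v'(q(x))\in S$ is orthogonal to $W_x*H$, and hence to $P(W_x*H)$. Cover $\Sigma$ by countably many charts on which the latter space has an analytic basis. In each chart we obtain $\rho_\kappa$ equations $\Phi(t,g)=0$.

By (A2), the values $v'(t_1),\dots,v'(t_m)$ can be prescribed, so $\Phi$ is surjective in $g$. By (A1) and the closed graph theorem, $\mathcal G$ embeds continuously in $C^k$ on compact intervals, for every $k$. So Lemma 3 applies. The potentials that have a ground state over $\Sigma$ are covered by countably many Lipschitz hypersurfaces.

Let $\mathcal B$ be the complement of all the hypersurfaces obtained above, for all $N,m,\kappa,\Sigma$. Let $V\in\mathcal B$, and let $x,x'$ be two ground states that are not thin. They are homometric, so $x=x_\kappa(t)$ and $x'=x_{\kappa'}(t)$ for two colorings with the same class sizes. Both preimages of the cell of $t$ are balanced. By Proposition 1, congruence holds at some point of this cell, and hence at $t$.

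By Lemmas 1 and 2, for $N\ge N_0(V)$ a ground state exists and is unique up to congruence. Finally, (A1) gives

$$|\mathcal E_{\tilde V}-\mathcal E_V|\le\tbinom N2\|\tilde V-V\|.$$

So approximate minimizers of potentials tending to $V$ form a minimizing sequence for $V$, and Lemma 1 gives well-posedness. Theorem 1 is proved. □

**Remark.** The proof gives a statement for every $N$: if $V\in\mathcal B$, then any two ground states that are not thin are congruent.

## 6. Proof of Theorem 2

For positive $\alpha,\beta$ with $\beta>\alpha/3$, let $A(\alpha,\beta)=\{\pm a_1,\pm a_2,\pm a_3\}$ be the triangular antiprism defined by

$$|a_i|^2=\frac{\alpha+\beta}4,\qquad\langle a_i,a_j\rangle=\frac{\beta-\alpha}4\quad(i\ne j).$$

Its squared distances are $\alpha,\beta,\alpha+\beta$, with multiplicities $6,6,3$. The pairs with value $\alpha$ form two triangles, and those with value $\beta$ form a hexagon. So, for distinct $\alpha,\beta$ near $1$, the configurations $A(\alpha,\beta)$ and $A(\beta,\alpha)$ are homometric and not congruent.

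We use potential wells, as in [9]. Let $\epsilon=1/100$, let $\eta>0$ be small and $K$ large, and put

$$\Delta=\{1-\eta,\,1+\eta,\,2\},\qquad w_{1\pm\eta}=-1,\qquad w_2=-1+\epsilon.$$

Choose a smooth $V^*$, equal to $V_0$ outside a compact subset of $(0,\infty)$, such that

$$V^*(\sqrt s)=w_d+K(s-d)^2\quad\text{if }d\in\Delta\text{ and }K(s-d)^2\le1,$$

and $V^*\ge-\epsilon$ outside these three disjoint wells.

The configurations $A^\pm=A(1\mp\eta,1\pm\eta)$ have energy $-15+3\epsilon$. Hence a ground state of $V^*$ has all its squared distances in the wells, with at most three in the well at $2$. By compactness, for small $\eta$ and large $K$ it is close to a configuration with squared distances in $\{1,2\}$, at most three of which equal $2$.

This limit configuration contains no unit regular tetrahedron. Indeed, the squared distances $s_k$ from any point to the vertices of such a tetrahedron satisfy the Cayley–Menger relation

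$$4\Big(1+\sum s_k^2\Big)=\Big(1+\sum s_k\Big)^2.$$

If $j$ of them equal $2$ and the others equal $1$, this reads $j^2-2j+5=0$, which is impossible. So no two particles meet all the long pairs. Hence there are three disjoint long pairs, and the limit is the regular octahedron.

It follows that the minimum is $-15+3\epsilon$ and that all squared distances of a ground state belong to $\Delta$. Since $q$ is an immersion modulo isometries, the ground state is within $O(\eta)$ of a regular octahedron.

Consider two of its diagonals, with midpoints $c,c'$. By Euler's quadrilateral identity, the sum of the four squared sides joining them is $4+4|c-c'|^2$. Thus $4|c-c'|^2$ is $O(\eta^2)$ and belongs to $2\eta\mathbb Z$, so $c=c'$. The ground state is therefore $\{\pm a_1,\pm a_2,\pm a_3\}$ with $|a_i|^2=1/2$ and $\langle a_i,a_j\rangle=\pm\eta/2$. Changing the signs of some $a_i$ makes the three inner products equal. Hence the ground states of $V^*$ are exactly $A^+$ and $A^-$.

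At $A^\pm$ the Hessian of the energy is $2K\sum_e(dq_e)^2$, which is positive definite modulo isometries. Let $V$ be sufficiently close to $V^*$, uniformly on $(0,\infty)$ and in $C^2$ on $[1/2,2]$. By Lemma 1, every ground state of $V$ is close, up to congruence, to $A^+$ or $A^-$. Near each of these there is exactly one critical point modulo isometries. By uniqueness, it inherits the symmetries of $A^\pm$, so it is an antiprism.

Thus $V$ has at most two ground states up to congruence, and one of them is $A(\alpha,\beta)$ with distinct $\alpha,\beta$ near $1$. Then $A(\beta,\alpha)$ is the other.

These conditions on $V$ define an open subset of $\mathcal M$. As a function of $e^{-r^2}\in[0,1]$, the difference $V^*-V_0$ is smooth and vanishes near both endpoints. So it is a $C^2$ limit of polynomials without constant term. By (A2), the open subset is nonempty. Theorem 2 is proved. □
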